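# Gaussian perception extinguishes the limit cycles of two-action eco-evolutionary games in diverse populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent cycling is the best-known prediction of eco-evolutionary game theory, but it is usually derived for players who cannot perceive their environment. We consider two-action games whose payoffs depend smoothly on the population and on the true state of one resource. Players observe the resource through a Gaussian channel. Their signal-to-action rules evolve by the replicator equation from a diverse population, meaning one whose support contains every rule. The resource is either renewable, or logistic with its extreme states favouring opposite actions. We prove that if the equilibria are nondegenerate, no oscillation of positive frequency survives, however large the noise. In the standard class of bilinear games with a renewable resource, every trajectory converges to a fixed point. When such a game has a single nondegenerate equilibrium, interior and not a saddle, convergence holds for an open dense set of initial populations, although it can fail under binary perception. For a logistic resource with a single nondegenerate interior equilibrium, the sign of an explicit quantity, when nonzero, decides whether the oscillating tragedy of the commons can occur. Finally, with any number of actions and resources, the mean speed of evolution of a diverse population vanishes if payoffs depend only on the environment.

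## I. Introduction

A population that exploits a resource changes the game it is playing. Restraint pays when the resource is scarce, but it spreads gradually, and by the time it is common the resource has recovered. This lag produces the neutral cycles and the heteroclinic oscillating tragedy of the commons (ToC) of Weitz et al. [1], and the limit cycles of Tilman, Plotkin and Akçay [2]; see also [3]. The players in these models are *blind*. Each carries one action, and the population responds to the environment only through selection.

Patra, Das Bairagya and Chakraborty [4] gave the players senses. They placed a Gaussian channel between the resource and the population, and observed that the result is a Bayesian game whose strategies map perceptions to actions. Noting that a continuum of types is much harder to treat, they reduced the signal to two perceptions by a fixed threshold. They also attached payoffs to the perceived state, so that one strategy is dominant. Their framework raises a basic question: do the cycles of [1,2], in which payoffs depend on the true state, survive when players can perceive?

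Earlier work suggests that responsiveness can damp cycles. In particular predator–prey models, fluctuations select for plasticity [5], and plasticity tends to stabilize the dynamics [6]. The closest study is that of Tilman et al. [7]. Their simulations show that costly forecasters, who know the resource and its rate of change exactly, can invade a cycling population and reduce the amplitude. Barfuss and Mann [8] give examples in which partial observation stabilizes learning. Chen et al. [9] derive a criterion for payoff fluctuations to favour local stability. We know of no global theorem for general games.

Here we keep the entire Gaussian signal and start from a population whose support contains every rule. For two actions, the two resource laws specified below, and nondegenerate equilibria, we prove that *any* finite noise level leaves enough information to destroy every periodic oscillation. The payoffs may be nonlinear and the time scales arbitrary. For all the bilinear games of [2], every trajectory converges. The oscillating ToC, whose period grows without bound, is more resistant. We determine when it survives, apart from one borderline case.

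The mechanism has two steps. Oscillation makes the signal informative about payoffs, so selection concentrates the population near one pure rule. This removes the heritable variation that sustained the oscillation. The first step recalls Harsanyi's purification [10] and its dynamic treatment [11], except that the types here carry no payoff shocks. The second recalls adaptive stabilizers whose gain integrates a squared error [12]. We also use the standard exponential-weights form of the replicator equation [13].

## II. Framework

### A. The game and the resource

Players in an infinite well-mixed population harvest at a low rate ($L$) or a high rate ($H$). Let $x$ be the fraction playing $L$, let $n\in[0,1]$ be the resource, and let $g(x,n)$ be the payoff of $L$ minus that of $H$. The resource obeys

$$\dot n=f(x,n)\equiv r(x,n)\,[x-\xi(n)].\tag{1}$$

The functions $g,r,\xi$ are $C^2$. We allow two kinds of resource.

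1. *Renewable:* $r>0$ on $[0,1]^2$, $\xi(0)=0$, $\xi(1)=1$, and $0<\xi<1$ in between. The self-renewing and decaying resources of [2] have $\xi(n)=n$.
2. *Logistic*, as in [1,4]: $r=kn(1-n)$ and $\xi\equiv1/(1+\theta)$, with $k,\theta>0$. In this case we always assume that $0<n(0)<1$ and that $g(x,0)>0>g(x,1)$ for all $x\in[0,1]$.

The *blind model* couples Eq. (1) to $\dot x=x(1-x)g$. Its interior fixed points correspond to zeros of

$$G(n)\equiv g(\xi(n),n).\tag{2}$$

We call the game *regular* if all zeros of $G$ in $[0,1]$ are simple. An interior zero is a saddle if $G'>0$, and we call it *restoring* if $G'<0$. The game is *bilinear* if $g$ is affine in each variable, as in [1,2].

### B. The Bayesian strategies

As in [4], each player receives a private signal $s\in[0,1]$ with density

$$p_n(s)=\frac{e^{-(s-n)^2/2\sigma^2}}{\int_0^1e^{-(s'-n)^2/2\sigma^2}ds'},\qquad 0<\sigma<\infty.\tag{3}$$

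Write $\langle\psi,w\rangle=\int_0^1\psi w\,ds$ and $\psi[n]=\langle\psi,p_n\rangle$. The norm $\|\cdot\|$ is that of $L^1[0,1]$.

A *rule* is a measurable map $\phi:[0,1]\to[0,1]$ giving the probability of playing $L$ after each signal. Its carrier plays $L$ with overall probability $\phi[n]$. The rules form a compact metrizable space in the weak-* topology of $L^\infty$.

A population is a probability measure on this space. We call it *diverse* if it has full support. For example, it suffices to give positive frequency to each of the countably many $\{0,1\}$-valued step rules with rational switching points. Their total frequency can be arbitrarily small, so every blind population is arbitrarily close to a diverse one.

### C. The eco-evolutionary dynamics

Let $\bar\phi_t$ be the mean rule of the population $\mu_t$, so that $x=\bar\phi_t[n]$. The replicator equation is

$$\dot\mu_t(d\phi)=(\phi[n]-x)\,g(x,n)\,\mu_t(d\phi).\tag{4}$$

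Its solution is $\mu_t=\mu^{u_t}$, where

$$\mu^u=e^{\langle\phi,u\rangle-\Gamma(u)}\mu_0,\qquad \Gamma(u)=\ln\!\int e^{\langle\phi,u\rangle}d\mu_0,\qquad u_t=\int_0^t g\,p_n\,d\tau.\tag{5}$$

The pair $(u_t,n)$ solves a Lipschitz differential equation in $C[0,1]\times[0,1]$, so solutions are unique and exist for all positive times.

We record some elementary consequences. Throughout, $C$ and $c$ denote positive constants that may change from line to line. Define

$$\Delta(u)=\int\|\phi-\mathbf 1_{u>0}\|\,d\mu^u\le1,\qquad \Delta_t=\Delta(u_t),\qquad v=\operatorname{Var}_{\mu_t}\phi[n].$$

For every fixed $m\in[0,1]$,

$$|\partial_t\bar\phi_t[m]|=|g\operatorname{Cov}_{\mu_t}(\phi[m],\phi[n])|\le C\Delta_t|g|,\qquad v\le C\Delta_t.\tag{6}$$

Next, $\dot x=vg+\bar\phi_t'[n]\dot n$, where the prime differentiates in $n$. Since $\bar\phi_t'[n]=\sigma^{-2}\operatorname{Cov}_{p_n}(\bar\phi_t(s),s)$, its modulus is at most $1/(4\sigma^2)$. Put $D=x-\xi(n)$ and write $g=G+\tilde gD$ with $\tilde g$ continuous. Then

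$$\dot n=rD,\qquad \dot D=vG+\gamma D,\qquad \gamma\equiv v\tilde g-r\,(\xi'-\bar\phi_t'[n]).\tag{7}$$

While $n$ stays in a compact set on which $r>0$, Taylor's formula gives, for any $C^2$ function $F$,

$$F(x,n)=F(\xi(n),n)+B_F(n)\,\dot n+O(\dot n^2),\tag{8}$$

with $B_F$ bounded. A bounded function of $n$ multiplied by $\dot n$ has a bounded time integral, a fact that we use repeatedly.

Finally, for both resources and all $n$,

$$|g|+|\ddot n|\le C(|G|+|\dot n|),\qquad Gg\ge cG^2+B(n)\dot n-C|G|\dot n^2,\tag{9}$$

with $B$ bounded. These follow from Eq. (8) and $\ddot n=f_x\dot x+f_n\dot n$, except near the ends of a logistic resource. There $g$ and $G$ have the same sign and are bounded away from zero, so they hold with $B=0$.

## III. Analyzing the dynamics

Table I summarizes the outcomes.

*Table I. Outcomes for a diverse initial population. The quantity $\mathcal S$ is defined in Eq. (17).*

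| Resource | Game | Outcome |
|---|---|---|
| Either | Regular | No oscillation of positive frequency |
| Renewable, $\xi(n)=n$ | Bilinear | Convergence |
| Renewable, $\xi'\ge0$ | Regular, at most one restoring zero | Convergence |
| Renewable, $\xi'>1/(4\sigma^2)$ | Regular | Convergence |
| Logistic | Regular, one zero, $\mathcal S<0$ | Convergence |
| Logistic | Regular, one zero, $\mathcal S>0$ | Oscillating ToC if $n(0)$ is near $0$ or $1$ |

We measure the accumulated disequilibrium and motion by

$$M_t=\int_0^tG(n)^2d\tau,\qquad J_t=\int_0^t\dot n^2d\tau.$$

Two lemmas, proved in Appendix A, underlie the analysis. The first says that selection cannot cancel out over the course of an oscillation.

**Lemma 1.** *For a regular game, the following hold with constants independent of $\mu_0$ and $n(0)$.*

*(a) $J_t\le C(1+M_t)$ and $M_t\le C(1+\|u_t\|)$.*

*(b) $\left|\int_0^th(n)g\,d\tau\right|\le C_h(1+\|u_t\|)$ for every $h\in C^1[0,1]$.*

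*(c) There is a fixed compact set $\mathcal K\subset C[0,1]$ of analytic functions with $\|w\|=1$ that contains $u_t/\|u_t\|$ whenever $\|u_t\|\ge1$.*

The second says that accumulated selection purifies the population.

**Lemma 2.** *Let $\mu_0$ be diverse and $\delta>0$. There is $R\ge1$ such that, whenever $\|u\|\ge R$ and $u/\|u\|\in\mathcal K$,*

$$\Gamma(u)\ge\int_0^1u^+ds-\delta\|u\|,\qquad\Delta(u)\le\delta.\tag{10}$$

### A. End of sustained oscillations

**Theorem 1.** *Let the game be regular and $\mu_0$ diverse. For either resource, every $\sigma$, every $n(0)$ and every $T>0$,*

$$\int_t^{t+T}|\dot n|\,d\tau-|n(t+T)-n(t)|\longrightarrow0\qquad(t\to\infty).\tag{11}$$

*Consequently $t^{-1}\int_0^t|\dot n|\,d\tau\to0$. The number of swings of any fixed amplitude up to time $t$ is $o(t)$, and $n$ approaches no nonconstant periodic or quasiperiodic motion.*

*Proof.* If $M_\infty<\infty$, then $J_\infty<\infty$, and Eq. (11) follows from the Cauchy–Schwarz inequality. Otherwise the lemmas give $\|u_t\|\to\infty$ and $\Delta_t\to0$.

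Given $t_j\to\infty$, pass to a subsequence along which $n(t_j)$ converges and $\bar\phi_{t_j}\to\phi$. By Eq. (6), $\bar\phi_{t_j+\tau}[m]\to\phi[m]$, uniformly in $m$ and in bounded $\tau$. Hence $n(t_j+\cdot)$ converges, locally in $C^1$, to a solution of the *frozen equation*

$$\dot n=f(\phi[n],n).\tag{12}$$

Solutions of an autonomous scalar equation are monotone, which proves Eq. (11). It follows that $\limsup t^{-1}\int_0^t|\dot n|\,d\tau\le1/T$ for every $T$. ∎

### B. Convergence (renewable resource)

**Theorem 2.** *Let the resource be renewable and $\mu_0$ diverse. Then $(x,n)$ converges to a fixed point of the blind model, from every $n(0)$, in each of these cases:*

*(a) $\xi'\ge0$, and the game is regular with at most one restoring zero;*

*(b) $\xi(n)=n$, and the game is bilinear;*

*(c) $\xi'>1/(4\sigma^2)$ on $[0,1]$, and the game is regular.*

Cases (a) and (b) place no restriction on the noise. Case (c) allows any number of equilibria and, for $\xi(n)=n$, needs only $\sigma>1/2$.

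*Proof.* It suffices to show that $n$ has a limit $n_\infty$. Indeed, $\ddot n$ is bounded, so then $\dot n\to0$ and $x\to\xi(n_\infty)$. If $G(n_\infty)>0$, then eventually $ct\le u_t\le Ct$ pointwise. Since the rule $\phi\equiv1$ lies in the support of $\mu_0$, Eq. (5) gives $x\to1$, and so $n_\infty=1$. Likewise $G(n_\infty)<0$ forces $n_\infty=0$. In every case the limit is a fixed point.

*(a)* At a zero of $\dot n$, Eq. (7) gives $\ddot n=rvG$, with $v>0$. If also $G=0$, the trajectory is stationary. On other trajectories, therefore, the turning points are isolated, with minima in $\{G>0\}$ and maxima in $\{G<0\}$.

We may assume that $n$ is not eventually monotone. Each swing between consecutive turning points then crosses the restoring zero $n^*$. It crosses no other zero, since that would require a second restoring zero. After its first turning point, $n$ thus stays in the closed interval $I\ni n^*$ bounded by the neighbouring zeros of $G$ or the ends of $[0,1]$. On $I$ we have $(n-n^*)G\le0$. The constants below may depend on the time of that first turning point.

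Put $x^*=\xi(n^*)$ and $Q_t=\int_0^t|n-n^*||g|\,d\tau$. We establish three inequalities.

First, Eq. (5) gives

$$\frac d{dt}\Big[\Gamma(u_t)-x^*\!\int u_t\,ds\Big]=(x-x^*)g.$$

Apply Eq. (8) to the right side. Its leading term $(\xi-x^*)G$ is nonpositive on $I$, so

$$\Gamma(u_t)-x^*\!\int u_t\,ds\le C(1+J_t).\tag{13}$$

Second, let $\Psi(t,n)=\int_{n^*}^nf(\bar\phi_t[m],m)\,dm$. This function is bounded, and its derivative along the trajectory is $\dot n^2+\partial_t\Psi$. By Eq. (6), $|\partial_t\Psi|\le C\Delta_t|n-n^*||g|$. Hence

$$J_t\le C+C\int_0^t\Delta_\tau\,dQ_\tau.\tag{14}$$

Third,

$$Q_t\le C(1+\|u_t\|).\tag{15}$$

To prove this, it suffices by Eq. (9) to bound the time integrals of $|n-n^*||G|$ and $|n-n^*||\dot n|$. The first bound follows from Lemma 1(b) with $h=n-n^*$, together with Eq. (8) and Lemma 1(a). For the second, note that $(m-n^*)^2\le C\left|\int_{n^*}^mG\,dn\right|$ for $m\in I$. Summing over the monotone pieces on either side of $n^*$ gives

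$$\int_0^t|n-n^*||\dot n|\,d\tau\le C+C\int_0^t|G||\dot n|\,d\tau\le C(1+M_t),$$

and Lemma 1(a) applies again.

Now let $\underline x=\min(x^*,1-x^*)>0$, so that $\int u^+-x^*\int u\ge\underline x\|u\|$. Take $\delta\le\underline x/2$, take $R$ from Lemma 2, and let $R'>R$. Suppose that $\|u_t\|$ first reaches $R'$ at time $t_1$, and let $t_0$ be the last earlier time at which it equals $R$. Then $\Delta_t\le\delta$ on $[t_0,t_1]$, and Eqs. (10) and (13)–(15) give

$$\tfrac12\underline x\,R'\le C(1+Q_{t_0}+\delta Q_{t_1})\le C_0(1+R+\delta R').\tag{16}$$

Here $C_0$ does not depend on $\delta$, $R$ or $R'$. Choosing $\delta\le\underline x/(4C_0)$ and then $R'>4C_0(1+R)/\underline x$ gives a contradiction.

Thus $u_t$ is bounded and $M_\infty<\infty$. By uniform continuity $G(n(t))\to0$. Since $G$ has finitely many zeros, $n$ converges.

*(b)* Here $G$ is a polynomial of degree at most two. If the game is regular, (a) applies. Otherwise $G$ does not change sign, so a nonstationary trajectory has at most one turning point.

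*(c)* We may assume $M_\infty=\infty$, so that $v\to0$. In Eq. (7) we then have $\gamma\le-c$ at late times, and hence $D\to0$.

If $n$ does not converge, it crosses some interval on which $G\ne0$ infinitely often in both directions. Suppose that $G>0$ there; the other case is symmetric. During a crossing that begins at a late time $t_0$, Eq. (7) gives $D(t)\ge-|D(t_0)|e^{-c(t-t_0)}$. The resource can therefore fall by at most $C|D(t_0)|$. This tends to zero, a contradiction. ∎

### C. Finite repertoires and memory loss

Convergence does not require infinitely many phenotypes. Nor does the suppression of oscillations require perfect accumulation of past selection. To show this, we add memory loss at rate $\eta\ge0$, as in [14], by taking

$$\dot u=g\,p_n-\eta u,\qquad u_0=0$$

in Eq. (5). The new term continually restores the initial diversity.

**Theorem 3.** *Let the resource be renewable with $\xi'\ge0$. Let $G$ have exactly one zero $n^*$, which is restoring, and put $x^*=\xi(n^*)$. Every diverse population has a weak neighbourhood $U$, with constants $K,\eta_0>0$, such that for all $\mu_0\in U$, all $n(0)$, all $\eta\in[0,\eta_0]$ and all $t$,*

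$$\|u_t\|\le K,\qquad\int_0^t(n-n^*)^2d\tau\le K(1+\eta t).$$

For $\eta=0$, therefore, $(x,n)\to(x^*,n^*)$ on an open dense set of initial populations. This set contains populations made of finitely many pure step rules. No rule is lost, since $e^{-K}\le d\mu_t/d\mu_0\le e^K$. For small $\eta>0$, the long-run mean-square deviation of the resource is $O(\eta)$.

Some diversity is nevertheless necessary.

**Proposition 1.** *Take the game and resource of Theorem 3, with $\eta=0$. Let the support of $\mu_0$ contain the rules $\phi\equiv0$ and $\phi\equiv1$, and let $v_0$ be the minimum of $(\phi[n^*]-x^*)^2$ over that support. If*

$$v_0\,g_x>r\,[\xi'+1/(4\sigma^2)]\quad\text{at }(x^*,n^*),$$

*then $n$ converges only on stationary trajectories.*

For example, take $g=x-2n+\frac12$, $\dot n=\epsilon(x-n)$, and the four binary phenotypes of [4] with threshold $n_c\ne\frac12$. Then $v_0>0$, so for each $\sigma$ the oscillations persist when $\epsilon$ is small. In the same game a diverse population converges for all $\sigma$ and $\epsilon$. Both results are proved in Appendix B.

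### D. Oscillating ToC (logistic resource)

Theorem 1 permits oscillations that become ever slower, and a logistic resource can sustain these by lingering near $0$ and $1$. Their fate depends only on the game and the channel at those two states.

Put $x^*=1/(1+\theta)$ and $\omega(q,n)=\int_0^qp_n\,ds$. For $0<q<1$, this function is strictly increasing in $q$ and strictly decreasing in $n$. Since $p_1/p_0=e^{(s-1/2)/\sigma^2}$, the rule "play $L$ when $p_1/p_0<\ell$" has threshold $q(\ell)$, the point of $[0,1]$ nearest to $\frac12+\sigma^2\ln\ell$.

For $i=0,1$, let $\omega_i(\ell)=\omega(q(\ell),i)$, and define $\ell_0<\ell_1$ by $\omega_i(\ell_i)=x^*$. Set

$$W_0(\ell)=\int_0^\ell\frac{\omega_0(l)-x^*}{g(\omega_0(l),0)}\,dl,\qquad W_1(\ell)=\int_\ell^\infty\frac{\omega_1(l)-x^*}{g(\omega_1(l),1)}\,\frac{dl}{l^2}.$$

Each $W_i$ decreases strictly up to $\ell_i$ and increases strictly afterwards. Moreover, $W_0$ grows like a positive multiple of $\ell$ as $\ell\to\infty$, and $W_1$ like a positive multiple of $1/\ell$ as $\ell\to0$. The following maximum is therefore attained:

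$$\mathcal S=\max_{0<a\le\ell_0,\ b\ge\ell_1}\ \min\{W_0(a)-W_0(b),\ W_1(b)-W_1(a)\}.\tag{17}$$

**Theorem 4.** *Let the resource be logistic, let $G$ have exactly one zero $n^*$, which is simple, and let $\mu_0$ be diverse.*

*(a) If $\mathcal S<0$, then $(x,n)\to(x^*,n^*)$ from every $n(0)\in(0,1)$.*

*(b) If $\mathcal S>0$, then $\liminf n=0$ and $\limsup n=1$ whenever $n(0)$ is sufficiently close to $0$ or $1$.*

*(c) For all small $\sigma$ we have $\mathcal S<0$. For all large $\sigma$ we have $\mathcal S>0$, provided that*

$$g(1,0)\,|g(0,1)|>g(0,0)\,|g(1,1)|.\tag{18}$$

*If the game is bilinear and inequality (18) fails, then $\mathcal S<0$ for every $\sigma$.*

The proof is in Appendix C. Inequality (18) is the condition for an attracting heteroclinic cycle in the blind bilinear model, and equality gives its neutral cycles [1,3]. Thus any Gaussian channel removes the neutral cycles, whereas removing the oscillating ToC takes a definite amount of information.

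### E. Many actions and many resources

Part of the mechanism works in every dimension. Let $n(t)\in[0,1]^d$, and let $p_n$ be a product of densities (3). Take finitely many actions with continuous payoffs $\pi_i(n)$, so that players interact only through the environment. A rule is now a measurable map $(\phi_i)$ from signals to mixed actions. Its fitness is $F_\phi=\sum_i\pi_i(n)\langle\phi_i,p_n\rangle$, and $\dot\mu_t=(F_\phi-F_{\bar\phi_t})\mu_t$.

**Theorem 5.** *In this setting, if $\mu_0$ has full support, then along every continuous environmental path*

$$\frac1T\int_0^T\|\dot\mu_t\|_{\rm TV}\,dt\longrightarrow0.$$

The proof is in Appendix D. The resource law is arbitrary and may include delays. The environment may keep fluctuating for ecological reasons, but phenotypes cannot keep replacing one another at a positive mean rate.

## IV. Conclusions

In the regular two-action models considered here, periodic oscillations depend on restricting how players may use their perceptions. A diverse population loses them at every finite noise level. In the convergent cases, the limit is a fixed point of the blind model, so perception changes stability without creating new resource levels. This complements [4], where noise moves the equilibrium because payoffs are attached to perceptions.

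Several questions remain. With several restoring equilibria and an accurate channel, we have proved Theorem 1 but not convergence. The case $\mathcal S=0$ is undecided, and we have not shown that $\mathcal S$ changes sign only once as $\sigma$ varies. We give no bound on the length of transients, which may be long when information is weak. Finally, perception is free in our model, and the simulations of [7] suggest that a cost would leave a residual oscillation.

## Appendix A: Accumulation of selection

**Proof of Lemma 1.**

*Step 1: fast times.* Fix $\kappa\in(0,1]$, and call a time $t\ge1$ *fast* if $|\dot n(t)|>\kappa|G(n(t))|$. Apply Gronwall's inequality to $|G|+|\dot n|$, using Eq. (9). At a fast time it gives $|\ddot n|\le C_\kappa|\dot n(t)|$ on $[t-1,t+1]$. Hence there is $\tau_\kappa\in(0,1]$ such that

$$\dot n(t+\tau)/\dot n(t)\in[\tfrac12,2]\quad\text{for }|\tau|\le\tau_\kappa.$$

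Put $d=\tau_\kappa|\dot n(t)|/4$. Either forwards or backwards in time, $n$ sweeps the interval $[n(t)+d,n(t)+2d]$ at speed at most $2|\dot n(t)|$. Because the zeros of $G$ are simple, the integral of $G^2$ over any subinterval of $[0,1]$ of length $d$ is at least $cd^3$. For every $\lambda\ge0$, therefore,

$$\int_{t-1}^{t+1}G^2e^{\lambda n}d\tau\ge\frac{cd^3e^{\lambda(n(t)+d)}}{2|\dot n(t)|}\ge c_\kappa\big(1+\lambda|\dot n(t)|\big)\,\dot n(t)^2e^{\lambda n(t)}.$$

Integrate over the fast times in $[1,T-1]$. The two remaining unit intervals contribute a bounded amount, so

$$\int_{[0,T]\cap\{|\dot n|>\kappa|G|\}}(1+\lambda|\dot n|)\,\dot n^2e^{\lambda n}dt\le C_\kappa\int_0^TG^2e^{\lambda n}dt+C_{\kappa,\lambda}.\tag{A1}$$

The constant $C_\kappa$ does not depend on $\lambda$. Taking $\kappa=1$ and $\lambda=0$ proves $J_T\le C(1+M_T)$. By Eq. (9), it follows that $\int_0^T|G||g|\,dt\le C(1+M_T)$.

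*Step 2: a test function.* Where $|\dot n|\le\kappa|G|$, we have $|G|\dot n^2\le C\kappa^2G^2$. Elsewhere $|G|\dot n^2\le|\dot n|^3/\kappa$. For $\lambda>0$, Eq. (A1) thus gives

$$\int_0^T|G|\dot n^2e^{\lambda n}dt\le\Big(C\kappa^2+\frac{C_\kappa}\lambda\Big)\int_0^TG^2e^{\lambda n}dt+C_{\kappa,\lambda}.$$

Multiply the second inequality in (9) by $e^{\lambda n}$ and integrate. Choosing $\kappa$ small and then $\lambda$ large absorbs its last term, leaving

$$\int_0^Te^{\lambda n}G\,g\,dt\ge cM_T-C.\tag{A2}$$

*Step 3: the channel detects the test function.* The functions $\psi[\cdot]$, with $\psi\in L^\infty$, are dense in $C^1[0,1]$. To see this, write $p_n(s)=A(n)e^{-s^2/2\sigma^2}e^{sn/\sigma^2}$, with $A$ smooth and positive. A continuous functional annihilating all $\psi[\cdot]$ annihilates $A(n)e^{sn/\sigma^2}$ for every $s\in[0,1]$. Differentiating at $s=0$ shows that it annihilates $A$ times every polynomial. It is therefore zero.

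Evaluation at the finitely many zeros of $G$ maps this dense subspace onto the whole finite-dimensional space of values. We can thus approximate any $h\in C^1$ while matching it exactly at those zeros. As the zeros are simple, we can make $|\psi[n]-h(n)|$ at most an arbitrarily small multiple of $|G(n)|$. Since $\int_0^t\psi[n]g\,d\tau=\langle\psi,u_t\rangle$, Step 1 gives, for every $\delta>0$,

$$\Big|\int_0^th(n)g\,d\tau\Big|\le C_{h,\delta}\|u_t\|+\delta(1+M_t).\tag{A3}$$

Taking $h=e^{\lambda n}G$ and $\delta$ small, and using Eq. (A2), completes (a). Equation (A3) then gives (b).

*Step 4: compactness.* Let $n_j$ be the zeros of $G$ and $L_j$ their Lagrange polynomials. For complex $|s|\le2$,

$$\Big|p_n(s)-\sum_jL_j(n)p_{n_j}(s)\Big|\le C|G(n)|.$$

Hence $u_t$ is a linear combination of the $p_{n_j}$ plus a holomorphic remainder. On this disc the remainder is bounded by $C\int_0^t|G||g|\,d\tau\le C(1+\|u_t\|)$.

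The linear combination therefore has $L^1$ norm at most $C(1+\|u_t\|)$. Norms on a finite-dimensional space are equivalent, so $\sup_{|s|\le2}|u_t|\le C(1+\|u_t\|)$. Montel's theorem proves (c). ∎

**Proof of Lemma 2.** For a family of continuous functions that is compact in the uniform norm and whose members have null zero sets,

$$\sup_w\operatorname{Leb}\{|w|\le\zeta\}\longrightarrow0\qquad(\zeta\to0).\tag{A4}$$

Otherwise a uniformly convergent subsequence would produce a member whose zero set has positive measure. In particular, Eq. (A4) holds for $\mathcal K$.

For $w\in\mathcal K$, define the loss of a rule by

$$\Lambda_w(\phi)=\int w^+ds-\langle\phi,w\rangle=\int|w|\,|\phi-\mathbf 1_{w>0}|\,ds\in[0,1].$$

The set $\{\Lambda_w<\zeta\}$ is open and nonempty, and $|\Lambda_w-\Lambda_{w'}|\le2\|w-w'\|$. Full support and a finite covering of $\mathcal K$ give $\mu_0(\Lambda_w<\zeta)\ge m_\zeta>0$, uniformly in $w$. For $u=\rho w$, it follows that

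$$\Gamma(u)\ge\int u^+ds-\rho\zeta+\ln m_\zeta,\qquad\mu^u(\Lambda_w\ge2\zeta)\le e^{-\rho\zeta}/m_\zeta.$$

The first estimate proves the bound on $\Gamma$. The second shows that $\int\Lambda_w\,d\mu^u\to0$ uniformly as $\rho\to\infty$. Since

$$\|\phi-\mathbf 1_{w>0}\|\le\operatorname{Leb}\{|w|\le\zeta\}+\Lambda_w(\phi)/\zeta,$$

Eq. (A4) gives the bound on $\Delta$. ∎

## Appendix B: Robustness and its limits

**Proof of Theorem 3.** First let $\eta=0$. Now $(n-n^*)G\le0$ and $|n-n^*|\le C|G|$ on all of $[0,1]$. Equation (15) thus follows directly from Eq. (9) and Lemma 1(a). Equations (13)–(15) hold with constants independent of $\mu_0$ and $n(0)$.

Choose $\delta$ as in Eq. (16). Choose $R$ so that the given diverse population satisfies Eq. (10) with $\delta/2$, and then choose $R'$. The argument uses Eq. (10) only on the compact set

$$\{\rho w:\ R\le\rho\le R',\ w\in\mathcal K\}.$$

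There both $e^{\langle\phi,u\rangle}$ and

$$\|\phi-\mathbf 1_{u>0}\|=\operatorname{Leb}\{u>0\}+\langle\phi,1-2\cdot\mathbf 1_{u>0}\rangle$$

are jointly continuous in $(\phi,u)$. Hence Eq. (10) holds on this set, with $\delta$, for all $\mu_0$ in a weak neighbourhood $U$. For these populations $\|u_t\|<R'$, and Lemma 1(a) bounds $M_t$.

Now let $0<\eta\le(R')^{-3}$, and work up to the first time at which $\|u_t\|=R'$. Insert the weight $e^{-\eta(t-\tau)}$ in every time integral $\int_0^t$, including those defining $u_t,M_t,J_t,Q_t$. Weighted integrals of derivatives of bounded functions remain bounded, by integration by parts. There are three other changes, and none makes the constants depend on $R'$.

1. The derivative in Eq. (6) gains the term $-\eta\operatorname{Cov}(\phi[m],\langle\phi,u\rangle)$, of modulus at most $\iota\equiv\eta R'$. Hence $|\ddot n|\le C(|G|+|\dot n|+\iota)$. In Lemma 1, call a time fast if $|\dot n|>\kappa(|G|+\iota)$. The local estimate is unchanged, and the weight varies by a bounded factor over each window. The other times add $O(\iota^2/\eta)=O(1)$.
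2. The function $\tilde\Gamma(u)=\Gamma(u)-x^*\int u\,ds$ is convex and vanishes at $0$. Therefore $d\tilde\Gamma/dt\le(x-x^*)g-\eta\tilde\Gamma$, which gives Eq. (13).
3. By the Cauchy–Schwarz inequality, Eq. (14) gains at most $C\iota\sqrt{M_t/\eta}\le C\sqrt{\eta (R')^3}\le C$.

Make the choices of $\delta,R,R',U$ with these possibly larger constants. Equation (16) again shows that $\|u_t\|$ never reaches $R'$. The weighted $M_t$ is thus bounded, and so is $\int(n-n^*)^2d\tau$ over every time interval of length $1/\eta$. This proves the theorem. ∎

**Proof of Proposition 1.** Suppose that $n$ converges. Since $G(0)>0>G(1)$, the first paragraph of the proof of Theorem 2 shows that $(x,n)\to(x^*,n^*)$. Then $\liminf v\ge v_0>0$, and the hypothesis gives $\gamma\ge c$ in Eq. (7) at late times.

Put $y=n-n^*$ and $\Omega=-vG/(ry)$, extended continuously at $y=0$. At late times $\Omega$ lies between positive constants. Also $\dot\Omega\to0$, because $g,\dot x,\dot n\to0$. For $V=D^2+\Omega y^2-\delta yD$, we find

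$$\dot V=(2\gamma-\delta r)D^2+(\delta r\Omega+\dot\Omega)y^2-\delta\gamma yD.$$

For small $\delta>0$ and late times, both $V$ and $\dot V$ are positive definite in $(y,D)$. Since $V\to0$, we must have $y=D=0$ at those times. By uniqueness, the trajectory is stationary. ∎

## Appendix C: Criterion for the oscillating ToC

### 1. Reduction to the extreme states

Define

$$z=\ln\frac n{1-n}-\ln\frac{n^*}{1-n^*},\qquad E_t=\int_0^tn(1-n)\,d\tau,$$

$$\alpha_t=\int_0^tg(x,0)\mathbf 1_{z<0}\,d\tau,\qquad\beta_t=\int_0^t|g(x,1)|\mathbf 1_{z\ge0}\,d\tau,\qquad\ell(t)=\alpha_t/\beta_t.$$

Then $\dot z=k(x-x^*)$ and $ct\le\alpha+\beta\le Ct$. Moreover,

$$\|u_t-(\alpha p_0-\beta p_1)\|_\infty\le CE_t.$$

The functions $(\alpha p_0-\beta p_1)/(\alpha+\beta)$ lie in a compact family whose members have at most one zero. Each is positive to the left of $q(\ell)$ and negative to the right. Lemmas 1 and 2 and Eq. (A4) therefore give the following. For each $\delta>0$ there are $\delta'\in(0,\delta)$ and $T_0$, independent of $n(0)$, such that

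$$t\ge T_0,\quad E_t\le\delta't\quad\Longrightarrow\quad\|\bar\phi_t-\mathbf 1_{[0,q(\ell(t))]}\|\le\delta.\tag{C1}$$

In a *low phase* ($z<0$), $\beta$ is constant and $\ell$ increases. In a *high phase* ($z>0$), $\alpha$ is constant and $\ell$ decreases. In these two cases, respectively,

$$\frac d{dt}\beta W_0(\ell)=(\omega_0-x^*)\frac{g(x,0)}{g(\omega_0,0)},\qquad\frac d{dt}\alpha W_1(\ell)=-(\omega_1-x^*)\frac{g(x,1)}{g(\omega_1,1)}.$$

Suppose that a phase starts from $z=0$ at time $t_0$, and that the premise of (C1) holds on $[t_0,t]$. Then $|x-\omega_i(\ell)|\le C\delta+Cn(1-n)$ for the corresponding $i$. Integration gives

$$z(t)=O(\delta t)+\begin{cases}k\beta\,[W_0(\ell(t))-W_0(\ell(t_0))]&\text{in a low phase},\\ k\alpha\,[W_1(\ell(t_0))-W_1(\ell(t))]&\text{in a high phase}.\end{cases}\tag{C2}$$

### 2. Convergence ($\mathcal S<0$)

If $M_\infty<\infty$, then $(x,n)\to(x^*,n^*)$. We assume $M_\infty=\infty$ and deduce that $\mathcal S\ge0$.

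*The population approaches threshold rules.* We have $\Delta_t\to0$ and $Q_t\le C(1+M_t)$. The proof of Eq. (14) applies to the logistic resource, so $J_t=o(M_t)$. Furthermore,

$$\partial_s\frac{p_n}{p_{n^*}}=\frac{n-n^*}{\sigma^2}\frac{p_n}{p_{n^*}}=-\chi(s,n)G(n),\qquad c\le\chi\le C.$$

By Eq. (9), $\partial_s(u_t/p_{n^*})\le-cM_t+C+CJ_t<0$ at late times. Thus $\{u_t>0\}$ is, up to endpoints, an interval $[0,\hat q_t]$. The threshold $\hat q_t$ is continuous. By Eq. (6), its change over any time window of fixed length tends to zero.

*Intermediate thresholds trap the resource.* Define $q_0<q^*<q_1$ by

$$\omega(q_0,0)=\omega(q^*,n^*)=\omega(q_1,1)=x^*.$$

For a threshold $q\in(q_0,q_1)$, the frozen equation (12) has a unique interior equilibrium $\hat n(q)$, which increases with $q$. Every other interior solution tends to $0$ or $1$ in backward time.

We claim that $(n,\hat q_t)$ has no limit point in $(0,1)\times(q_0,q_1)$. Suppose that it has one, approached at times $t_j$. Choose a box $[n_-,n_+]\times[q_-,q_+]$ in this open rectangle, with the limit point in its interior, such that

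$$q_-<q^*<q_+,\qquad n_-<\hat n(q_-)<\hat n(q_+)<n_+.$$

At late times, $\dot n$ points inward on the sides $n=n_\pm$. Suppose that for infinitely many $j$ the first side reached after $t_j$ is $q=q_+$, at time $t_j'$. Since the threshold moves slowly, $t_j'-t_j\to\infty$.

Any limit of $n(t_j'+\cdot)$ then solves the frozen equation with threshold $q_+$ and stays in $[n_-,n_+]$ at all negative times. It must be the constant $\hat n(q_+)>n^*$. Hence, for large $j$, we have $g<0$ near $t_j'$. There $u_t$ decreases pointwise, so $\hat q_t$ cannot increase to $q_+$. The side $q=q_-$ is excluded in the same way.

The trajectory therefore stays in the box from some time on. Equation (8) then holds along it, and Eqs. (13)–(16) give $M_\infty<\infty$. This contradiction proves the claim.

*The resource lives near its ends.* By the claim, for each $\zeta>0$ the speed $|\dot n|$ is bounded below at all late times when $n\in[\zeta,1-\zeta]$. Theorem 1 now gives $E_t=o(t)$. Thus (C1) and (C2) eventually apply with every $\delta$.

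No phase lasts forever. An endless low phase would give $\ell\to\infty$ and $x\to1$, forcing $z$ upward, and the high case is symmetric. Late crossings of $z=0$ are transversal. Let the $j$th late low phase take $\ell$ from $a_j$ to $b_j$, and let the next high phase take it to $a_{j+1}$. Since $q(\ell_i)=q_i$, the claim gives

$$\limsup a_j\le\ell_0,\qquad\liminf b_j\ge\ell_1.$$

Evaluate Eq. (C2) at the ends of these phases, using $t\le C(\alpha+\beta)$. We obtain

$$W_0(b_j)-W_0(a_j)=o(1+b_j),\qquad W_1(a_{j+1})-W_1(b_j)=o(1+1/a_{j+1}).$$

The growth of $W_0$ and $W_1$ implies that $b\equiv\limsup b_j<\infty$ and $a\equiv\liminf a_j>0$.

Along a subsequence with $b_j\to b$, we get $W_0(b)=W_0(a')\le W_0(a)$ for some $a'\in[a,\ell_0]$. Along a subsequence with $a_{j+1}\to a$, we get $W_1(a)=W_1(b')\le W_1(b)$ for some $b'\in[\ell_1,b]$. Hence $\mathcal S\ge0$, which proves Theorem 4(a).

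### 3. Persistence ($\mathcal S>0$)

Fix $a,b$ attaining the maximum in Eq. (17). Necessarily $a<\ell_0$ and $b>\ell_1$. Choose $a'\in(a,\ell_0)$ and $b'\in(\ell_1,b)$, and then a small $\delta$. The constants below may depend on $a,a',b,b'$.

Consider a high phase that starts at $t_0$ with $\ell\ge b$. As long as the premise of (C1) holds, it passes through three stages.

1. While $\ell\ge b'$, we have $x\ge\omega_1(b')-C\delta$, so $\dot z\ge c$. During this stage $\beta$ grows from at most $\alpha/b$ to $\alpha/b'$. This takes time at least $ct_0$.
2. While $a\le\ell\le b'$, we have $t\le C\alpha$ and $W_1(\ell)\le\max\{W_1(a),W_1(b')\}<W_1(b)\le W_1(\ell(t_0))$. Equation (C2) gives $z\ge ct$.
3. Once $\ell\le a$, we have $x\le\omega_0(a)+C\delta$, so $\dot z\le-c$ until the phase ends.

The first two stages end in finite time because $\dot\beta\ge c$. The phase thus ends with $\ell\le a$, at a time at least $(1+c)t_0$. Since $n(1-n)\le Ce^{-|z|}$, each stage adds at most a constant to $E_t$.

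A low phase starting with $\ell\le a$ behaves in the same way. We have $\dot z\le-c$ while $\ell\le a'$. Next, $z\le-ct$ while $a'\le\ell\le b$, because $\max\{W_0(a'),W_0(b)\}<W_0(a)$. Finally $\dot z\ge c$, and the phase ends with $\ell\ge b$.

Now take $T\ge T_0$ large. Take $|z(0)|$ so large that $z\ne0$ on $[0,T]$ and $E_T\le1$. In this initial phase $\ell=\infty$ if $z<0$, and $\ell=0$ if $z>0$. At time $T$ the trajectory is therefore in a third stage. For as long as $E_t\le\delta't$ continues to hold, the preceding estimates give

$$E_t\le C[1+\ln(t/T)]\le\delta't/2,$$

provided that $T$ is large enough. By continuity, the premise of (C1) never fails. The phases alternate forever, and $|z|\ge ct$ in each second stage. This proves Theorem 4(b).

### 4. Dependence on the noise

As $\sigma\to0$, we have $\omega_0(1)\to1$ and $\ell_1\to\infty$. Hence $W_0(\ell_1)\to\infty$, and $\mathcal S\le-W_0(\ell_1)<0$ for small $\sigma$.

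As $\sigma\to\infty$, both $\omega_i(\ell)$ tend to $\mathbf 1_{\ell>1}$ for $\ell\ne1$, and $\ell_0,\ell_1\to1$. For fixed $a<1<b$, the two entries in Eq. (17) tend to

$$\frac{x^*(1-a)}{g(0,0)}-\frac{(1-x^*)(b-1)}{g(1,0)},\qquad\frac{(1-x^*)(b-1)}{b\,|g(1,1)|}-\frac{x^*(1-a)}{a\,|g(0,1)|}.$$

Under inequality (18), we can fix the ratio $(1-x^*)(b-1)/[x^*(1-a)]$ strictly between $|g(1,1)/g(0,1)|$ and $g(1,0)/g(0,0)$. Both limits are then positive when $a$ and $b$ are close to $1$.

Finally, suppose that the game is bilinear and inequality (18) fails. Then $\varrho(x)=g(x,0)/|g(x,1)|$ is nonincreasing. The functions $h_i(x)=(x-x^*)/|g(x,i)|$ are increasing and satisfy $h_1\le\varrho(x^*)h_0$. Since $\omega_1\le\omega_0$,

$$W_1'=\frac{h_1(\omega_1)}{\ell^2}\le\varrho(x^*)\frac{W_0'}{\ell^2}\le\varrho(x^*)\frac{W_0'}{\ell_0^2},$$

and the last inequality is strict for $\ell\ne\ell_0$. Integrating from $a$ to $b$ shows that the two entries in Eq. (17) cannot both be nonnegative. The maximum is attained, so $\mathcal S<0$. This completes the proof of Theorem 4. ∎

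## Appendix D: Vanishing speed of evolution

We prove Theorem 5. For a probability measure $\rho$ on $[0,1]^d$, put $w_i^\rho=\int\pi_i(n)p_n\,\rho(dn)$. These functions form a compact family in the uniform norm. If $\rho_t$ is the normalized occupation measure of the path up to time $t$, then

$$\mu_t\propto\exp\Big(t\sum_i\langle\phi_i,w_i^{\rho_t}\rangle\Big)\mu_0.$$

Apply the concentration estimate from the proof of Lemma 2 to the loss $\int\sum_i\phi_i(\max_jw_j-w_i)\,ds$. It shows that the mean loss tends to zero. For $i\ne j$, that mean loss dominates

$$\int\bar\phi_i\bar\phi_j\,|w_i^{\rho_t}-w_j^{\rho_t}|\,ds.$$

Fix $i\ne j$ and $\delta>0$. Consider the compact set of measures $\rho$ with $\int|\pi_i-\pi_j|\,d\rho\ge\delta$. On this set, $w_i^\rho-w_j^\rho$ is a nonzero analytic function, by uniqueness of the Laplace transform, so its zero set is null. Equation (A4) then gives $\int\bar\phi_i\bar\phi_j\,ds\to0$ along the times at which $\rho_t$ lies in this set.

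The remaining times in $[0,T]$ contribute at most $\delta T$ to $\int_0^T|\pi_i-\pi_j|\,dt$, as one sees by integrating up to their supremum. Since $\delta$ is arbitrary, $|\pi_i-\pi_j|\int\bar\phi_i\bar\phi_j\,ds$ has time average zero.

Finally, $F_\phi-F_{\bar\phi}=\sum_{i,j}(\pi_i-\pi_j)\langle\phi_i\bar\phi_j,p_n\rangle$. Therefore

$$\|\dot\mu_t\|_{\rm TV}=\int|F_\phi-F_{\bar\phi}|\,d\mu_t\le C\sum_{i\ne j}|\pi_i-\pi_j|\int\bar\phi_i\bar\phi_j\,ds,$$

and the theorem follows. ∎
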